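# Gromov-Wasserstein Distances Between Memoryless Sources: Rate Formula & Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs, per letter, to align two long i.i.d. sequences under the quadratic Gromov-Wasserstein (GW) distance, with or without entropic regularization. For centered Euclidean sources with equal second moments and finite fourth moments, we show that this rate exists and give a multi-letter formula for it. We then prove that no algorithm approximates the rate to a prescribed additive accuracy. This holds at every fixed rational regularization level $\epsilon\ge0$, even for finitely supported laws on the real line with rational atoms and weights. The proof reduces from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky, and Vidick.

## 1. Aligning Memoryless Sources

**Block matching:** Two sources emit i.i.d. letters with laws $\mu$ and $\nu$. We view a block of $n$ letters as one Euclidean vector and compare $\mu^{\otimes n}$ with $\nu^{\otimes n}$. In classical optimal transport, blocks bring nothing new, since $\mathsf W_2^2(\mu^{\otimes n},\nu^{\otimes n})=n\mathsf W_2^2(\mu,\nu)$; see [Gray-Neuhoff-Shields '75]. GW is invariant to rotations, so an optimal alignment is free to mix letters.

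> **Quadratic GW cost** [Mémoli '11], [Peyré-Cuturi-Solomon '16]. For $\epsilon\ge0$,
> $$\mathsf S_\epsilon(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\mathbb E_{\pi\otimes\pi}\Big[\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2\Big]+\epsilon\,\mathrm I_\pi(X;Y),$$
> where $\Pi(\mu,\nu)$ is the set of couplings and $\mathrm I_\pi$ is mutual information.

**Questions:**

1. Does $\frac1n\mathsf S_\epsilon(\mu^{\otimes n},\nu^{\otimes n})$ converge?
2. Does mixing letters ever help?
3. Does the limit have a single-letter formula, or any computable description?

**Earlier work:**

- **Duality:** Goldfeld's lecture [A], based on [B, C], writes $\mathsf S_\epsilon$ as an entropic optimal transport (EOT) problem optimized over a matrix $\mathbf A$. Our questions concern this matrix as the block length grows. To our knowledge they have not been studied.
- **Hardness:** NP-hardness results for GW, such as [Breitung-Gervens-Pörzgen '26] and [Soh '26], concern finite problems, which exhaustive search solves to any accuracy.
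- **Undecidability:** Information theory has undecidable problems for channels with memory [Elkouss-Pérez-García '18] and for networks [Li '23]. Our source of undecidability is the refutation of the Aldous-Lyons conjecture [D, E], which builds on $\mathsf{MIP}^*=\mathsf{RE}$ [Ji-Natarajan-Vidick-Wright-Yuen '20].

**Approach:** Near the Gaussian law, block alignment amounts to optimizing an entrywise function of an orthogonal matrix. We show that the entries of an orthogonal matrix can encode a finite action of a free group.

## 2. The Gromov-Wasserstein Rate

**Setting:** The laws $\mu$ on $\mathbb R^{d_x}$ and $\nu$ on $\mathbb R^{d_y}$ are centered, have finite fourth moments, and satisfy $\mathbb E_\mu\|X\|^2=\mathbb E_\nu\|Y\|^2=:M$. If the second moments differ, the block cost grows like $n^2$. Write $\Sigma_\mu$ for the covariance matrix, $\sigma_\mu$ for the standard deviation of $\|X\|^2$, and $\Gamma_\pi:=\mathbb E_\pi[XY^{\mathsf T}]$.

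> **Theorem 1 (Rate formula).** In this setting, for every $\epsilon\ge0$, the limit
> $$\mathsf R_\epsilon(\mu,\nu):=\lim_{n\to\infty}\tfrac1n\mathsf S_\epsilon(\mu^{\otimes n},\nu^{\otimes n})$$
> exists and equals the infimum over $n$. Moreover,
> $$\mathsf R_\epsilon(\mu,\nu)=2(\sigma_\mu-\sigma_\nu)^2+4\|\Sigma_\mu\|_{\rm F}^2+4\|\Sigma_\nu\|_{\rm F}^2+\inf_n\frac{J_n}{n},\tag{1}$$
> where $J_n:=\inf_{\pi\in\Pi(\mu^{\otimes n},\nu^{\otimes n})}\{-8\|\Gamma_\pi\|_{\rm F}^2+\epsilon \mathrm I_\pi\}$.

A *rational pair* consists of two finitely supported laws on $\mathbb R$ with rational atoms and weights, mean zero, and equal variances. A quantity is *approximable from below* if one algorithm, on every input, enumerates rationals whose supremum is that quantity.

> **Theorem 2 (Uncomputability).** Fix a rational $\epsilon\ge0$. On rational pairs, $\mathsf R_\epsilon$ is not approximable from below. In particular, no algorithm takes a rational pair and a rational $\delta>0$ and returns $\mathsf R_\epsilon(\mu,\nu)$ to within $\delta$.

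**Comments:**

- **Dual form:** The linearization in [B] gives $J_n=\inf_{\mathbf A}\{32\|\mathbf A\|_{\rm F}^2+\mathrm{EOT}_{\epsilon,c}(\mu^{\otimes n},\nu^{\otimes n})\}$ with $c(x,y)=-32x^{\mathsf T}\mathbf Ay$. The quartic part $-4\|x\|^2\|y\|^2$ of the usual dual cost has a single-letter limit. The difficulty lies entirely in $\mathbf A$.
- **Converse bounds:** No computable hierarchy of lower bounds converges to the rate on all rational pairs. This excludes every general single-letter formula that can be evaluated numerically.
- **Block length:** Each $\mathsf S_\epsilon(\mu^{\otimes n},\nu^{\otimes n})$ is computable on rational pairs. The block length needed to come within $\delta$ of the rate therefore has no computable bound in terms of $(\mu,\nu,\delta)$.

## 3. Rate Formula: Proof

**Decomposition:** Let $\pi$ couple $\mu^{\otimes n}$ and $\nu^{\otimes n}$, and set $\xi=\|X\|^2-\|Y\|^2$. Then
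$$\|X-X'\|^2-\|Y-Y'\|^2=\xi+\xi'-2\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big).$$
Since $X,Y,\xi$ are centered, the objective at $\pi$ equals
$$2\mathbb E\xi^2+4n\|\Sigma_\mu\|_{\rm F}^2+4n\|\Sigma_\nu\|_{\rm F}^2-8\|\Gamma_\pi\|_{\rm F}^2+\epsilon\mathrm I_\pi.\tag{2}$$

**Lower bound:** The triangle inequality in $L^2$ gives $\mathbb E\xi^2\ge n(\sigma_\mu-\sigma_\nu)^2$. Hence, for every $n$, the normalized block cost is at least the right side of (1).

**Upper bound:** We repeat a fixed block coupling many times and adjust a vanishing fraction of the blocks to align the two norms.

Fix $k$ and $(X,Y)\sim\pi\in\Pi(\mu^{\otimes k},\nu^{\otimes k})$. Take finite partitions of the two block spaces. Let $\alpha,\beta$ be the cells containing $X,Y$, and let $p$ be their joint law. Set
$$a(\alpha)=\mathbb E\big[\|X\|^2-kM\mid\alpha\big],\qquad b(\beta)=\mathbb E\big[\|Y\|^2-kM\mid\beta\big].$$
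Couple $N$ blocks as follows.

1. Draw the empirical law $\tau$ of $N$ i.i.d. copies of $\alpha$, and likewise $\tau'$ for $\beta$. Couple them so that $\int a\,d\tau$ and $\int b\,d\tau'$ are comonotone.
2. Let $\theta$ be the smallest of the ratios $\tau(i)/\mathbb P(\alpha=i)$ and $\tau'(j)/\mathbb P(\beta=j)$ over cells of positive mass. Form $\lfloor N\theta p(i,j)\rfloor$ pairs of each kind $(i,j)$, and pair the remaining symbols arbitrarily.
3. List the pairs in uniformly random order as $(\alpha_\ell,\beta_\ell)_{\ell\le N}$. Given this list, draw all $X_\ell,Y_\ell$ independently from $\mu^{\otimes k},\nu^{\otimes k}$ conditioned on their cells.

The result $\pi_N$ couples $\mu^{\otimes kN}$ and $\nu^{\otimes kN}$. Since $\theta\to1$ in probability, the joint type converges in probability to $p$. Keeping only the diagonal blocks of $\Gamma_{\pi_N}$ gives
$$\liminf_N\tfrac1N\|\Gamma_{\pi_N}\|_{\rm F}^2\ge\big\|\mathbb E_\pi\big[\mathbb E[X|\alpha]\,\mathbb E[Y|\beta]^{\mathsf T}\big]\big\|_{\rm F}^2.$$
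By Stirling's formula, the list of pairs has entropy at least $N\mathrm H(p)-o(N)$. Data processing then yields $\mathrm I_{\pi_N}\le N\mathrm I_p+o(N)\le N\mathrm I_\pi+o(N)$. Finally, the central limit theorem holds in $\mathsf W_2$, so comonotonicity gives
$$\tfrac1N\mathbb E_{\pi_N}\xi^2\to\big(\|a\|_{L^2}-\|b\|_{L^2}\big)^2+\mathbb E\operatorname{Var}(\|X\|^2|\alpha)+\mathbb E\operatorname{Var}(\|Y\|^2|\beta).$$

Refine the partitions so that they generate the Borel sets. By martingale convergence, the right sides of the last two displays tend to $\|\Gamma_\pi\|_{\rm F}^2$ and $k(\sigma_\mu-\sigma_\nu)^2$. When $k\nmid n$, draw the leftover letters independently, which changes (2) by $O(1)$. Taking the infimum over $k$ and $\pi$ proves the matching upper bound. ∎

## 4. From Near-Gaussian Sources to Orthogonal Matrices

**Setting:** From now on the letters are real. Call a law *standardized* if it has mean $0$ and variance $1$. For standardized laws, set
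$$\kappa_n(\mu,\nu):=\tfrac1n\max_{\pi\in\Pi(\mu^{\otimes n},\nu^{\otimes n})}\|\Gamma_\pi\|_{\rm F}^2\in[0,1],\qquad\kappa:=\sup_n\kappa_n.$$
Theorem 1 then reads
$$\mathsf R_0(\mu,\nu)=2(\sigma_\mu-\sigma_\nu)^2+8\big(1-\kappa(\mu,\nu)\big).\tag{3}$$
The coordinates of $Y$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[(X-\tilde X)Y^{\mathsf T}]\|_{\rm F}^2\le\mathbb E\|X-\tilde X\|^2$. Gluing couplings, we obtain for standardized laws
$$\big|\sqrt{\kappa_n(\mu,\nu)}-\sqrt{\kappa_n(\tilde\mu,\tilde\nu)}\big|\le\mathsf W_2(\mu,\tilde\mu)+\mathsf W_2(\nu,\tilde\nu).\tag{4}$$

**Perturbations:** Let $\gamma$ be the standard Gaussian law and $L=x\cdot\nabla-\Delta$. The orthonormal Hermite polynomials satisfy $Lh_k=kh_k$. Call $f\in C_c^\infty(\mathbb R)$ *admissible* if it is orthogonal to $h_1,h_2$ in $L^2(\gamma)$. For admissible $f,g$ and small $s>0$, the measures
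$$\mu_s:=(1+sLf)\gamma,\qquad\nu_s:=(1+sLg)\gamma$$
are standardized probability laws. For an orthogonal matrix $O\in\mathrm O(n)$, define
$$U_O(x):=\sum_if(x_i)-\sum_jg\big((O^{\mathsf T}x)_j\big),\qquad\mathcal E_n(f,g):=\min_{O\in\mathrm O(n)}\tfrac1n\|\nabla U_O\|^2_{L^2(\gamma^{\otimes n})},$$
and let $\mathcal E:=\inf_n\mathcal E_n$.

> **Theorem 3 (Expansion uniform in the block length).** For admissible $f,g$, there are $C,s_0>0$ such that
> $$\big|1-\kappa_n(\mu_s,\nu_s)-s^2\mathcal E_n(f,g)\big|\le Cs^3\qquad\text{for all }n\ge1,\ 0<s\le s_0.$$
> The constants are computable from bounds on the supports and $C^4$ norms of $f,g$.

**Hermite form:** The definition of $\mathcal E_n$ also applies to polynomials. Take finite sums $f=\sum_{k\ge3}f_kh_k$ and $g=\sum_{k\ge3}g_kh_k$. Under $\gamma^{\otimes n}$ we have $\mathbb E[h_k(x_i)h_l((O^{\mathsf T}x)_j)]=\delta_{kl}O_{ij}^k$, so
$$\mathcal E_n(f,g)=\sum_kk(f_k^2+g_k^2)+\min_{O\in\mathrm O(n)}\frac1n\sum_{i,j}\sum_k(-2kf_kg_k)\,O_{ij}^k.\tag{5}$$
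The triangle inequality also gives
$$\Big|\sqrt{\mathcal E_n(f,g)}-\sqrt{\mathcal E_n(\tilde f,\tilde g)}\Big|\le\|f'-\tilde f'\|_{L^2(\gamma)}+\|g'-\tilde g'\|_{L^2(\gamma)}.\tag{6}$$
For such polynomials we can effectively find admissible $\tilde f,\tilde g$ that make (6) as small as desired. Multiply by a wide smooth cutoff, then subtract small multiples of fixed odd and even bump functions to restore orthogonality to $h_1,h_2$.

**Comments:**

- **Mixing helps:** For $f=h_4=-g$, (5) gives $\mathcal E_n=8+\frac8n\min_O\sum_{i,j}O_{ij}^4\ge8+\frac8n$. Equality holds exactly when a Hadamard matrix of order $n$ exists. Thus $\mathcal E_1=16$ and $\mathcal E=8$. By (6) and Theorem 3, the ratio $(1-\kappa)/(1-\kappa_1)$ can be arbitrarily close to $1/2$.
- **Exactly Gaussian sources:** If $\nu=\gamma$, then $\kappa=\kappa_1$. Indeed, row $i$ of $\Gamma_\pi$ has norm $\max_{\|a\|=1}\mathbb E[X_i\langle a,Y\rangle]\le\sqrt{\kappa_1}$.
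- **Antecedents:** Linearizing $\mathsf W_2$ by a negative Sobolev norm is classical [Otto-Villani '00]. Hermite perturbations of Gaussians are used in information theory by [Abbe-Zheng '12]. Here we need uniformity in $n$, although $\mu_s^{\otimes n}$ and $\gamma^{\otimes n}$ become mutually singular as $n\to\infty$.

### Proof of Theorem 3

We use the following consequences of [Bakry-Émery '85] and [Otto-Villani '00]. If $Q=e^{-V}dx$ is a probability law with $\nabla^2V\succeq\frac12I$, then
$$\operatorname{Var}_Q(\phi)\le2\int\|\nabla\phi\|^2dQ,\qquad\mathsf W_2^2(Q',Q)\le4\int\Big\|\nabla\log\frac{dQ'}{dQ}\Big\|^2dQ'.\tag{7}$$
Constants below depend only on the bounds in the statement, and not on $n$ or $O$.

Fix $O$ and write $U=U_O$, $P=\mu_s^{\otimes n}$, and $Q=O_\#\nu_s^{\otimes n}$. The log-densities of $P$ and $Q$ relative to $\gamma^{\otimes n}$ are
$$F(x)=\sum_i\log\big(1+sLf(x_i)\big),\qquad G(x)=\sum_j\log\big(1+sLg((O^{\mathsf T}x)_j)\big).$$
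Their gradients have norm at most $Cs\sqrt n$, and their Hessians have operator norm at most $Cs$. Thus (7) applies to both $P$ and $Q$ for small $s$.

The Hessian of $U$ is a diagonal matrix minus an orthogonal conjugate of a diagonal matrix. For all directions $z$ we therefore have
$$\|\nabla U\|\le C\sqrt n,\qquad\|\nabla^2U\|_{\rm op}\le C,\qquad\|\partial_z\nabla^2U\|_{\rm F}\le C\|z\|.\tag{8}$$
Put $a=\|\nabla U\|_{L^2(P)}$. By (7), $\mathsf W_2(P,\gamma^{\otimes n})\le Cs\sqrt n$, so (8) gives
$$\big|a^2-\|\nabla U\|_{L^2(\gamma^{\otimes n})}^2\big|\le Csn.\tag{9}$$

**1. Approximate transport.** Take $s$ small enough that $s\|\nabla^2U\|_{\rm op}\le\frac12$. Then $T=\mathrm{id}-s\nabla U$ is a diffeomorphism with $2$-Lipschitz inverse. A change of variables gives
$$\Big(\log\frac{dT_\#P}{dQ}\Big)\circ T=[F-G-sLU]+[G-G\circ T]+\frac{s^2}2\|\nabla U\|^2-\big[\log\det(I-s\nabla^2U)+s\Delta U\big].$$
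Each of these four terms has gradient of norm at most $Cs^2\sqrt n$.

- For the first, $L$ commutes with rotations, and $\log(1+sLf)-sLf$ has derivative at most $Cs^2$ in absolute value. The same holds for $g$.
- The second has gradient $\nabla G-(\nabla G)\circ T+s\nabla^2U\,(\nabla G)\circ T$.
- The third has gradient $s^2\nabla^2U\,\nabla U$.
- The derivative of the fourth in direction $z$ is $s\operatorname{tr}\big[((I-s\nabla^2U)^{-1}-I)\,\partial_z\nabla^2U\big]$. The two matrices have Frobenius norms at most $Cs\sqrt n$ and $C\|z\|$.

By (7),
$$\mathsf W_2(T_\#P,Q)\le Cs^2\sqrt n.\tag{10}$$

**2. Upper bound.** Let $r^2=n(1-\kappa_n(\mu_s,\nu_s))$. Since $\|\Gamma_\pi-O\|_{\rm F}^2\ge0$, every coupling satisfies
$$n-\|\Gamma_\pi\|_{\rm F}^2\le2n-2\langle\Gamma_\pi,O\rangle=\mathbb E_\pi\|X-OY\|^2.$$
Hence $r\le\mathsf W_2(P,Q)\le sa+Cs^2\sqrt n$. Use (9) and minimize over $O$ to get $r^2\le ns^2\mathcal E_n+Cs^3n$. In particular, $r^2\le Cs^2n$.

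**3. Lower bound.** Take a coupling attaining $\kappa_n$, and write its polar decomposition as $\Gamma_\pi=DO$, where $0\preceq D\preceq I$. Use this $O$ to define $U,Q,T,a$, and set $Z=OY\sim Q$. Then $\mathbb E[XZ^{\mathsf T}]=D$, so
$$\mathbb E\|Z-DX\|^2=\operatorname{tr}(I-D^2)=r^2,\qquad\mathbb E\|X-Z\|^2=2\operatorname{tr}(I-D)\le2r^2.$$
For a unit vector $e$, (7) and (8) give $\operatorname{Var}_P(\partial_eU)\le C$. Expanding in an eigenbasis of $D$ and using $\mathbb EX=0$, we get
$$\big|\mathbb E\langle\nabla U(X),(I-D)X\rangle\big|\le C\operatorname{tr}(I-D)\le Cr^2.$$
Taylor's formula, with $X-Z=(I-D)X-(Z-DX)$, now yields
$$\mathbb E[U(X)-U(Z)]\le ar+Cr^2.$$
On the other hand, (8) and (10) give
$$\mathbb E[U(X)-U(Z)]\ge\mathbb E[U(X)-U(TX)]-Cs^2n\ge sa^2-Cs^2n.$$
Thus $ar\ge sa^2-Cs^2n$. Together with (9), this gives
$$r^2\ge2sar-s^2a^2\ge s^2a^2-Cs^3n\ge ns^2\mathcal E_n-Cs^3n.\qquad∎$$

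## 5. From Subgroup Tests to Graph Lifts

**Subgroup tests:** Consider the free group on a finite set $\mathcal G$. A *challenge* is a finite set $\mathcal W$ of words together with a family $\mathcal A$ of subsets of $\mathcal W$. Given an action of the group on a finite set, a point $i$ *passes* if $\{w\in\mathcal W:i\cdot w=i\}\in\mathcal A$.

A *subgroup test* is a rational probability distribution on finitely many challenges. Its *sofic value* is the supremum, over all finite actions, of the probability that a uniform point passes a random challenge.

> **Theorem (Bowen-Chapman-Lubotzky-Vidick [D], Bowen-Chapman-Vidick [E]).** There is an algorithm that maps each Turing machine to a subgroup test whose sofic value is $1$ if the machine halts, and is less than $1$ otherwise.

Replacing the challenges of positive probability by their conjunction does not affect whether the value is $1$. We may therefore assume a single challenge $(\mathcal W,\mathcal A)$. By adding words that the decision ignores, we may also assume $\emptyset\ne\mathcal G\subseteq\mathcal W$.

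**Lifts:** A *ruled graph* is a finite connected simple graph $H$ in which each edge $e=uv$ carries a family $\mathcal A_e$ of **nonempty** sets of common neighbors of $u$ and $v$.

An *$n$-lift* assigns permutations $\rho_{uv}=\rho_{vu}^{-1}$ of $[n]$ to the edges, and joins $(u,i)$ to $(v,\rho_{uv}(i))$. The *link* of this lifted edge records which triangles close above it:
$$\{x:\ x\text{ is adjacent to }u\text{ and }v,\ \ \rho_{ux}(i)=\rho_{vx}(\rho_{uv}(i))\}.$$
The lifted edge is *faulty* if its link is not in $\mathcal A_{uv}$. Let $\operatorname{def}(H)$ be the infimum, over all $n$ and all $n$-lifts, of the number of faulty edges divided by $n$.

> **Lemma 4.** From a Turing machine one can compute a ruled graph $H$ such that $\operatorname{def}(H)=0$ if and only if the machine halts.

**Proof.** We use the standard triangulation of a presentation complex. Start with a vertex $o$, and attach a separate oriented $3$-cycle through $o$ for each generator. Every word then spells a closed walk at $o$. Add an edge $ob$ to a new vertex $b$. For each $w\in\mathcal W$, add a vertex $u_w$ adjacent to $o$ and $b$.

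Fix $w$. Let $(p_r)_{r\in\mathbb Z/\ell}$ be the closed walk that traverses $o\to b\to u_w\to o$ and then spells $w^{-1}$. Fill it with a disk, using new vertices $z$ and $(q_r)_{r\in\mathbb Z/\ell}$ and the triangles
$$p_rp_{r+1}q_r,\qquad q_rq_{r+1}p_{r+1},\qquad q_rq_{r+1}z.$$
Do this for each $w$, and call all these triangles *forced*. The resulting graph is simple and connected, and every edge lies in a forced triangle.

Let $\mathcal A_e$ consist of the sets $W$ of common neighbors that contain the third vertex of every forced triangle on $e$. For $e=ob$, require also that $\{w:u_w\in W\}\in\mathcal A$. The *holonomy* of a walk is the composition of the permutations along it.

**From an action to a lift.** Place each generator's permutation on the first edge of its cycle, and the permutation of $w$ on $u_w\to o$. Place the identity on the other edges that were present before the disks were added. Each walk $(p_r)$ now has trivial holonomy.

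Within a disk, give each edge from a new vertex to boundary position $r$ the holonomy of $p_0\to\dots\to p_r$. Give the identity to edges between new vertices. All forced triangles then have trivial holonomy. The faulty edges are exactly the lifts of $ob$ at points that fail the challenge. Thus sofic value $1$ implies $\operatorname{def}(H)=0$.

**From a lift to an action.** Suppose an $n$-lift has at most $\delta n$ faulty edges. Let each generator act by the holonomy of its cycle. The holonomy of a forced triangle moves at most $\delta n$ points.

The holonomy around a triangulated disk is a product of conjugates of the holonomies of its triangles. So the action of $w$ agrees with the holonomy of $o\to b\to u_w\to o$ outside $C\delta n$ points, where $C$ depends only on $H$. The rule on $ob$ then shows that at most $C'\delta n$ points fail the challenge. Thus $\operatorname{def}(H)=0$ implies sofic value $1$. ∎

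## 6. From Graph Lifts to Matrix Entries

**Approach:** The objective in (5) sees the values of the entries of $O$, but not their positions. Orthogonality supplies the missing structure. If $O\approx I+\eta K+\eta^2B$, then $K$ is antisymmetric and $B+B^{\mathsf T}=K^2$. We store a labeled graph in $K$ and read its triangles from $B$.

> **Proposition 5.** From a ruled graph $H$ one can compute rationals $C_H,\eta_H>0$ and, for each rational $\eta\in(0,\eta_H]$, a function $c_\eta$ on $[-1,1]$ with the following properties. The function $c_\eta(z)/z^2$ is continuous and piecewise rational, with rational coefficients and breakpoints. The quantity
> $$m_\eta:=\inf_N\min_{O\in\mathrm O(N)}\frac1N\sum_{i,j}c_\eta(O_{ij})$$
> satisfies:
> 1. If $\operatorname{def}(H)=0$, then $m_\eta\le C_H\eta$.
> 2. If $\operatorname{def}(H)>0$, then $\liminf_{\eta\to0}m_\eta>0$.

### Construction

Let $H$ have $m$ edges. Choose rational *labels* $t_e\in[1,2]$ with the following property.

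> **(G)** The products $t_et_{e'}$, indexed by unordered pairs with $e=e'$ allowed, satisfy no nontrivial integer relation with coefficients of absolute value at most $4m$.

This excludes finitely many hypersurfaces, so such labels can be found by search. Put $T_v=\sum_{e\ni v}t_e^2\le4m$. Let $\Lambda$ be the set of all sums of at most $m$ terms $\pm t_et_{e'}$, including $0$. For $e=uv$, let
$$\Lambda_e=\Big\{\sum_{x\in W}\pm t_{ux}t_{vx}:\ W\in\mathcal A_e,\text{ with arbitrary signs}\Big\}.$$
The finite set of *allowed entries* is
$$Z_\eta=\{1-\tfrac12\eta^2T_v\}_v\ \cup\ \{-\eta t_e\}_e\ \cup\ \{\eta t_e+\eta^2\lambda\}_{e,\ \lambda\in\Lambda_e}\ \cup\ \{\tfrac12\eta^2\lambda\}_{\lambda\in\Lambda}.$$
Let $\psi$ equal $0$ up to $0.8$, equal $1$ from $0.9$ on, and be linear in between. Define
$$c_\eta(z)=\eta^{-4}\big[\operatorname{dist}(z,Z_\eta)^2+z^2-\psi(z)\big]+\eta\min(\eta^{-4}z^2,1).$$
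Since $0\in Z_\eta$, the ratio $c_\eta(z)/z^2$ is constant near $0$ and has the stated regularity. The cost of row $i$ of an orthogonal matrix is
$$r_i=\eta^{-4}\sum_j\operatorname{dist}(O_{ij},Z_\eta)^2+\eta^{-4}\Big(1-\sum_j\psi(O_{ij})\Big)+\eta\sum_j\min(\eta^{-4}O_{ij}^2,1).\tag{11}$$
All three terms are nonnegative, because a row has at most one entry above $0.8$. Below, all constants, including those in $\mathcal O(\cdot)$, depend only on $H$ and its labels.

### Proof of part 1

Take a lift with $N$ vertices and orient its edges arbitrarily. For an edge $i\to j$ above $e$, set $K_{ij}=t_e=-K_{ji}$. Set all other entries of $K$ to zero. Then:

- $(K^2)_{ii}=-T_v$ when $i$ lies above $v$;
- $(K^2)_{ij}\in\Lambda$ when $i\ne j$;
- $(K^2)_{ij}\in\Lambda_e$ when $ij$ is a non-faulty edge above $e$.

The matrix $K'_{ij}=\frac12\operatorname{sign}(K_{ij})(K^2)_{ij}$ is antisymmetric. Set
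$$O=\exp(\eta K+\eta^2K')\in\mathrm O(N),\qquad\tilde O=I+\eta K+\eta^2\big(K'+\tfrac12K^2\big).$$
Apart from faulty edges, every entry of $\tilde O$ lies in $Z_\eta$. Each row of $\tilde O$ has at most $1+m+m^2$ nonzero entries. Since $\|K\|_{\rm op}\le2m$ and $\|K'\|_{\rm op}\le2m^2$, the exponential series gives $\|O-\tilde O\|_{\rm op}\le C\eta^3$ for $\eta\le1$, with $C$ computable.

Choose $\eta_H\le1$ so that these bounds guarantee $O_{ii}\ge0.9$. In a row that meets no faulty edge, the three terms of (11) are at most $C\eta^2$, $0$, and $C\eta$. Every other row has cost bounded in terms of $H$ and $\eta$. Fix $\eta$ and let the fraction of faulty edges tend to zero. This gives $m_\eta\le C_H\eta$. ∎

### Proof of part 2

Let $O\in\mathrm O(N)$ have average row cost $\delta$. We extract a lift with at most $C\delta N$ faulty edges.

Each row and column has at most one entry above $0.8$. Permute the columns so that all such entries lie on the diagonal; this leaves the row costs unchanged. Fix a sufficiently small constant $\tau\in(0,1)$, and take $\eta$ sufficiently small, both in terms of $H$ alone. Call an index $i$ *good* if $r_i\le\tau$, and *bad* otherwise. At most $\delta N/\tau$ indices are bad.

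**1. Good rows are stars of $H$.** Let $i$ be good. By (11), $O_{ii}>0.8$, and rounding the row to $Z_\eta$ gives
$$O_{ij}=\mathbf 1_{\{i=j\}}+\eta K_{ij}+\eta^2B_{ij}+\eta^2E_{ij},\qquad\sum_jE_{ij}^2\le\tau.$$
Here $(K_{ii},B_{ii})=(0,-T_{v(i)}/2)$ for a vertex $v(i)$ of $H$. For $j\ne i$, the pair $(K_{ij},B_{ij})$ has one of the forms
$$(-t_e,0),\qquad(t_e,\lambda)\text{ with }\lambda\in\Lambda_e,\qquad(0,\lambda/2)\text{ with }\lambda\in\Lambda.$$
If this pair is nonzero, then $|O_{ij}|\ge c\eta^2$ for a constant $c>0$, because $\tau$ and $\eta$ are small. The third term of (11) allows at most $C/\eta$ such indices $j$. So the row $B_i$ has norm at most $C\eta^{-1/2}$.

Let $X_i$ be row $i$ of $O/\eta$ with its diagonal entry replaced by zero. We obtain
$$\|X_i-K_i\|\le C\sqrt\eta,\qquad\|X_i\|^2=\frac{1-O_{ii}^2}{\eta^2}=T_{v(i)}+\mathcal O(\sqrt\tau+\eta^2).$$
Now $\|K_i\|^2$ is a nonnegative integer combination of the $t_e^2$, and only finitely many such combinations lie in a bounded interval. For small $\tau$ and $\eta$ it follows that $\|K_i\|^2=T_{v(i)}$. Each multiplicity is then at most $4m$. By (G), the row $K_i$ has exactly one entry $\pm t_e$ for each $e\ni v(i)$, and no other nonzero entries.

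**2. Pairs of good rows obey the rules.** For distinct good $i,j$, orthogonality gives
$$\begin{aligned}0&=O_{ii}O_{ji}+O_{ij}O_{jj}+\eta^2\langle X_i,X_j\rangle\\&=\eta(K_{ij}+K_{ji})+\eta^2\big(B_{ij}+B_{ji}+\langle K_i,K_j\rangle\big)+\eta^2\,\mathcal O(\sqrt\tau+\sqrt\eta).\end{aligned}$$
The two coefficients in parentheses range over fixed finite sets. For small $\tau$ and $\eta$, both must vanish:
$$K_{ji}=-K_{ij},\qquad B_{ij}+B_{ji}=-\langle K_i,K_j\rangle.$$
Suppose $K_{ij}=t_e$ with $e=uv$. Then $v(i),v(j)\in\{u,v\}$, $B_{ji}=0$, and $B_{ij}\in\Lambda_e$. Hence, for some $W\in\mathcal A_e$,
$$-\sum_kK_{ik}K_{jk}=\sum_{x\in W}\pm t_{ux}t_{vx}.\tag{12}$$
Each unordered product of labels occurs at most twice on the left. By (G), the coefficients on the two sides agree.

If $v(i)=v(j)=u$, every label on the left belongs to an edge containing $u$, so no product $t_{ux}t_{vx}$ occurs there. This contradicts $W\ne\emptyset$. The case $v(i)=v(j)=v$ is the same. Thus one of the two rows has type $u$ and the other has type $v$.

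Comparing coefficients in (12) also identifies $W$. A common neighbor $x$ belongs to $W$ exactly when the $ux$-entry of the type-$u$ row and the $vx$-entry of the type-$v$ row lie in the same column.

**3. Few edges reach bad indices.** The off-diagonal entries of column $j$ have squared sum $1-O_{jj}^2$. If $O_{jj}>0.8$, then
$$1-O_{jj}^2\le C\eta^2+2\operatorname{dist}(O_{jj},Z_\eta)\le C\eta^2(1+\sqrt{r_j}).$$
Otherwise $r_j\ge\eta^{-4}$. In both cases, $1-O_{jj}^2\le C\eta^2(1+r_j)$.

A nonzero $K_{ij}$ in a good row has $|O_{ij}|\ge\eta/2$. The number of such entries in bad columns is therefore at most
$$C\sum_{j\text{ bad}}(1+r_j)\le C(1+\tau^{-1})\,\delta N.$$
From now on we absorb $\tau$ into the constants.

**4. Completing the lift.** Let $V_u$ be the set of good indices of type $u$. By Steps 1–3, for each edge $uv$, the entries $\pm t_{uv}$ define a matching between $V_u$ and $V_v$ that misses at most $C\delta N$ indices. Since $H$ is connected, the sizes of all the $V_u$ differ by at most $C\delta N$. For $\delta$ below a constant $\delta_0>0$, their minimum $n$ is at least $N/(2|V(H)|)$.

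Trim each $V_u$ to size $n$, and complete the remaining partial matchings to bijections. This gives an $n$-lift. At most $C\delta N$ retained indices had a $K$-neighbor that was bad or was trimmed. If neither endpoint of a lifted edge is such an index, then its link is the set $W$ in (12), and the edge is not faulty.

So $\operatorname{def}(H)\le C\delta$ whenever $\delta\le\delta_0$. Consequently $m_\eta\ge\min\{\delta_0,\operatorname{def}(H)/C\}$ for all small $\eta$. ∎

## 7. Uncomputability: Proof

Suppose that $\mathsf R_\epsilon$ is approximable from below on rational pairs. We pass this property along a chain of approximations. Each has a known error, which can be subtracted to keep the lower bounds valid.

**1. Remove the regularization.** Let $\mu^\lambda,\nu^\lambda$ be the dilations of $\mu,\nu$ by a positive integer $\lambda$. The distortion is homogeneous of degree $4$, and $0\le\mathrm I_\pi\le n\log|\operatorname{supp}\mu|$. Therefore
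$$0\le\lambda^{-4}\mathsf R_\epsilon(\mu^\lambda,\nu^\lambda)-\mathsf R_0(\mu,\nu)\le\epsilon\lambda^{-4}\log|\operatorname{supp}\mu|.$$
So $\mathsf R_0$ is approximable from below. By (3), so is $1-\kappa$ on standardized rational pairs.

**2. Pass to $\mathcal E$.** Let $f,g$ be finite rational combinations of the $h_k$ with $k\ge3$, and let $\theta>0$ be rational. By (6) and Theorem 3, we can compute admissible approximations of $f,g$ and a rational $s>0$ whose associated laws satisfy
$$\big|\mathcal E(f,g)-s^{-2}\big(1-\kappa(\mu_s,\nu_s)\big)\big|\le\theta.$$

These laws have explicit densities, so we can effectively approximate them in $\mathsf W_2$ by finitely supported rational laws. The approximations can be made exactly standardized. To do so, fix a small rational mixing weight, and mix with a law on $\{-2,0,2\}$ chosen to correct the first two moments. Its weights solve a rational linear system. They are positive once the approximation is fine enough, since they tend to $(\frac18,\frac34,\frac18)$.

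By (4), we thus compute a standardized rational pair $(\mu,\nu)$ with $|\kappa(\mu,\nu)-\kappa(\mu_s,\nu_s)|\le\theta s^2$. Hence $\mathcal E(f,g)$ is approximable from below.

**3. Pass to $m_\eta$.** Given $H,\eta,\theta$, compute a rational polynomial $\sum_{k=2}^da_kz^{k-2}$ within $\theta$ of $c_\eta(z)/z^2$ on $[-1,1]$. For $3\le k\le d$, set $f_k=1$ and $g_k=-a_k/(2k)$. Since $\sum_{i,j}O_{ij}^2=N$, formula (5) gives
$$\Big|m_\eta-a_2-\mathcal E(f,g)+\sum_{k=3}^dk(f_k^2+g_k^2)\Big|\le\theta.$$
Thus $m_\eta$ is approximable from below, with $(H,\eta)$ as input.

**4. Recognize non-halting machines.** Given a Turing machine, construct $H$ by Lemma 4. Enumerate lower bounds for $m_\eta$ in parallel over all rational $\eta\in(0,\eta_H]$, and stop when one exceeds $C_H\eta$.

By Proposition 5, this procedure stops exactly when $\operatorname{def}(H)>0$, that is, exactly when the machine does not halt. The non-halting machines are not recursively enumerable, so we have a contradiction. This proves Theorem 2. ∎

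## 8. Summary

**Contributions:** For the quadratic GW cost between memoryless sources:

- The rate exists for centered sources with equal second moments and finite fourth moments, and is given by (1).
- Mixing letters can reduce the alignment term $1-\kappa_1$ by a factor approaching $2$.
- The rate is not computable on rational pairs on the line, at any fixed rational $\epsilon\ge0$.

**Scope:** Theorem 2 excludes an algorithm that works for all rational pairs. It does not exhibit one pair whose rate is an uncomputable real number. It also leaves open fixed alphabet sizes, symmetric laws, and single-letter bounds that are tight up to a constant factor.

## References

[A] Goldfeld, "Gromov-Wasserstein distances: statistical & computational advancements via duality theory", lecture slides.

[B] Zhang, Goldfeld, Mroueh, Sriperumbudur, "Gromov-Wasserstein distances: entropic regularization, duality, and sample complexity", arXiv:2212.12848.

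[C] Rioux, Goldfeld, Kato, "Entropic Gromov-Wasserstein distances: stability and algorithms", arXiv:2306.00182.

[D] Bowen, Chapman, Lubotzky, Vidick, "The Aldous-Lyons conjecture I: subgroup tests", arXiv:2408.00110.

[E] Bowen, Chapman, Vidick, "The Aldous-Lyons conjecture II: undecidability", arXiv:2501.00173.

Abbe, Zheng, "A coordinate system for Gaussian networks", IEEE Trans. Inf. Theory, 2012.

Bakry, Émery, "Diffusions hypercontractives", Séminaire de Probabilités XIX, 1985.

Breitung, Gervens, Pörzgen, "Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein", arXiv:2610.16926.

Elkouss, Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable", Nat. Commun., 2018.

Gray, Neuhoff, Shields, "A generalization of Ornstein's $\bar d$ distance with applications to information theory", Ann. Probab., 1975.

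Ji, Natarajan, Vidick, Wright, Yuen, "MIP* = RE", arXiv:2001.04383.

Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication", IEEE Trans. Inf. Theory, 2023.

Mémoli, "Gromov-Wasserstein distances and the metric approach to object matching", Found. Comput. Math., 2011.

Otto, Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality", J. Funct. Anal., 2000.

Peyré, Cuturi, Solomon, "Gromov-Wasserstein averaging of kernel and distance matrices", ICML, 2016.

Soh, "A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem", arXiv:2611.00479.
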